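# Strong connected vertex cover in $k$-uniform hypergraphs has approximation threshold $2k-4+o(1)$ unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong connected vertex cover of a hypergraph is a set of vertices that meets every hyperedge and is connected by the hyperedges it contains entirely. We ask how well a smallest such set can be approximated in $k$-uniform hypergraphs. We give a deterministic polynomial algorithm with ratio $\min\{2k-2,\ 2k-4+O(\log k/k)\}$. Building on recent hardness theorems for vertex cover and constraint satisfaction, we prove that for fixed $k\ge 4$ no ratio below $2k-4$ is achievable unless NP ⊆ BPP. Under this assumption, the threshold is thus determined up to an additive term that tends to $0$ as $k$ grows.

*Keywords:* Connected vertex cover; Uniform hypergraphs; Approximation algorithm; Linear programming; Inapproximability

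## 1. Introduction

A vertex cover of a hypergraph $\mathcal H=(V,\mathcal E)$ is a set $S\subseteq V$ that meets every hyperedge. Escoffier, Gourvès and Monnot [3] introduced two ways of requiring $S$ to be connected. In the weak version, MinWCVC, two vertices of $S$ are adjacent when some hyperedge contains both. In the strong version, MinSCVC, that hyperedge must also lie inside $S$. In both versions one minimizes $|S|$, and in graphs both are the connected vertex cover problem.

In graphs, connectivity does not worsen the approximation ratio $2$ of vertex cover. Similarly, weak connectivity does not worsen the ratio $k$ in $k$-uniform hypergraphs. We ask the corresponding question for strong connectivity: *what is the best ratio achievable for* MinSCVC *in $k$-uniform hypergraphs?* The answer is neither $k$ nor the ratio $2k-2$ of the natural greedy algorithm. For large $k$ it is $2k-4+o(1)$, unless NP ⊆ BPP.

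### 1.1. Previous related works

Connected vertex cover in graphs goes back to Garey and Johnson [4] and is $2$-approximable [2,11]. It is shown in [3] that MinWCVC is $k$-approximable when hyperedges have size at most $k$. It is also shown there, using [6], that this ratio is optimal under the unique games conjecture.

For MinSCVC, the only earlier result we know is APX-hardness in $2$-regular hypergraphs, with hyperedges of unbounded size [3]. The lower bound $k-\varepsilon$ of [6] also transfers to it: add a set $W$ of $k-1$ new vertices, and the hyperedge $W\cup\{v\}$ for each old vertex $v$. We know of no stronger lower bound in $k$-uniform hypergraphs, and of no published approximation algorithm.

Our hardness proof uses two recent preprints. One gives the factor-two hardness of vertex cover [10]. The other, by Minzer and Zheng [9], gives a near-optimal tradeoff between soundness and alphabet size for constraint satisfaction. We sparsify a constraint system at random, a technique due to Trevisan [12]. The idea of doing so from soundness nearly optimal in the alphabet size, in order to obtain sharp constants, comes from Lee and Manurangsi [7]; see also [8].

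### 1.2. Our contribution

- Section 2 gives two structural lemmas. The first yields a $(2k-2)$-approximation.
- Section 3 proves that, for fixed $k\ge4$ and $\varepsilon>0$, there is no $(2k-4-\varepsilon)$-approximation in $k$-uniform hypergraphs unless NP ⊆ BPP (Theorem 6).
- Section 4 gives a $(2k-4+O(\log k/k))$-approximation in $k$-uniform hypergraphs (Theorem 8). It relies on no complexity assumption.
- Section 5 lists some open questions.

Informally, the threshold equals $2(k-2)$ for the following reason. An algorithm may be forced to select twice too many vertices, and must attach each of them through a hyperedge. Two other vertices of that hyperedge can be obtained almost for free: one because the hyperedge must be covered anyway, and one by sampling. The remaining $k-3$ may have to be paid for, although an optimal solution shares them almost perfectly.

**Notations.** Hypergraphs are connected, $k$-uniform with $k\ge2$, and have no isolated vertices. For $S\subseteq V$, let $\mathcal H[S]=(S,\{e\in\mathcal E: e\subseteq S\})$, and let $c(S)$ be its number of connected components. A *solution* is a vertex cover $S$ with $c(S)=1$, and $opt(\mathcal H)$ is the minimum size of a solution. We exclude the trivial case in which one vertex lies in all hyperedges. Every solution is then the union of the hyperedges it contains. For a vector $x$ we write $x(U)=\sum_{v\in U}x_v$, and $\tau(G)$ is the vertex cover number of a graph $G$.

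## 2. Structural properties

### 2.1. Completing a set of vertices

The first lemma adapts the greedy algorithm given in [3] for the weak version.

**Lemma 1.** *Given $S\subseteq V$, one can compute in polynomial time a solution $S'\supseteq S$ and a family $M$ of pairwise disjoint hyperedges, all disjoint from $S$, such that*
$$|S'|\le |S|+(2k-3)\,c(S)+(2k-2)|M| .$$

**Proof.** Start with $S'=S$ and $M=\emptyset$. If $S=\emptyset$, start instead with $S'=f$ and $M=\{f\}$ for any hyperedge $f$. Fix a vertex of $S'$, and let $C$ always denote its current component in $\mathcal H[S']$.

As long as possible, take two intersecting hyperedges $g,f$, possibly equal, such that $g$ meets $C$ and one of the following holds, and add $g\cup f$ to $S'$.

- $f$ meets $S'\setminus C$. Then at most $2k-3$ vertices are added, and $c(S')$ decreases.
- $f$ is disjoint from $S'$. Then at most $2k-2$ vertices are added, and $c(S')$ does not increase. In this case we put $f$ in $M$.

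The size bound follows. At the end, if a hyperedge $g$ meets $C$, then every hyperedge intersecting $g$ meets $C$ and avoids $S'\setminus C$. Since $\mathcal H$ is connected, all hyperedges meet $C$ and avoid $S'\setminus C$. So $S'=C$ is a solution. □

Taking $S=\emptyset$ and using $|M|\le opt(\mathcal H)$, we obtain the following.

**Corollary 2.** MinSCVC *is $(2k-2)$-approximable in $k$-uniform hypergraphs.*

### 2.2. Optimal solutions of difficult instances

**Lemma 3.** *Let $k\ge32$. One can compute in polynomial time a solution $S_1$ for which at least one of the following holds:*

(i) $|S_1|\le(2k-4)\,opt(\mathcal H)$;

(ii) *every optimal solution $O$ has a subset $X$, with $|X|\le 16|O|/k$, that contains at least $k-3$ vertices of each hyperedge of $\mathcal H[O]$.*

**Proof.** Start with $S=\emptyset$. While some hyperedge meets four pairwise disjoint hyperedges that are all disjoint from $S$, add these five hyperedges to $S$. If there are $s$ rounds, then $|S|\le5ks$ and $c(S)\le s$. Lemma 1 gives a solution $S_1$ and a family $M$ with $|S_1|\le 7ks+(2k-2)|M|$.

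Let $O$ be an optimal solution. Mark one vertex of $O$ in each member of $M$, and let $X$ be the set of unmarked vertices of $O$. The set $S$ contains $4s$ pairwise disjoint hyperedges, so $|X|\ge4s$. By the stopping rule, every hyperedge meets at most three members of $M$, and so contains at most three marked vertices.

If (i) fails, then
$$(2k-4)(|M|+|X|)<\tfrac{7k}{4}|X|+(2k-2)|M| .$$
Hence $\frac k8|X|\le(\frac k4-4)|X|<2|M|\le2|O|$, and (ii) holds. □

## 3. Hardness of approximation

An $r$-CSP $\Psi$ is a set of constraints, each on $r$ distinct variables over a common alphabet. Its value $val(\Psi)$ is the largest fraction of constraints satisfied by one assignment. We use the following two results.

**Theorem 4** ([10, Theorem 1.1])**.** *For every $\eta>0$, there is a polynomial reduction from* 3SAT *to graphs $G$ on $n$ vertices such that $\tau(G)\le(\frac12+\eta)n$ if the formula is satisfiable, and $\tau(G)\ge(1-\eta)n$ otherwise.*

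**Theorem 5** ([9, Theorem 1.4])**.** *For every $r\ge2$, every $\eta>0$ and sufficiently large alphabet size $R$, it is* NP-*hard to distinguish $r$-CSPs with $val(\Psi)\ge1-\eta$ from those with $val(\Psi)\le R^{-(1-\eta)(r-1)}$.*

**Theorem 6.** *Let $k\ge4$ and $\varepsilon>0$ be fixed. Unless* NP ⊆ BPP, MinSCVC *is not $(2k-4-\varepsilon)$-approximable in $k$-uniform hypergraphs.*

### 3.1. The construction

Let $r=k-2$ and let $\eta\in(0,1/2)$ be small. Put
$$d=\lceil r/\eta\rceil,\qquad \ell=\lceil rd/\eta\rceil,\qquad \sigma=(1-\eta)(r-1).$$
Then fix an alphabet size $R$ for which Theorem 5 applies and $R^{\eta}\ge4e(1+\ell^r)$.

From one 3SAT formula, compute both a graph $G$ on $n$ vertices by Theorem 4 and an $r$-CSP $\Psi$ with $m$ constraints by Theorem 5. Let $G'$ be the disjoint union of $dm$ copies of $G$. Its $N=dmn$ vertices are called *terminals*.

A variable of $\Psi$ occurring in $j$ constraints receives $nj$ *copies*. The total number of copies is $rmn\le\eta N$. Independently, each terminal picks a uniform constraint and then, for each of its $r$ variables, an independent uniform copy. A given terminal picks a given copy with probability exactly $1/(mn)$.

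A terminal is *regular* if each of its copies is picked by at most $\ell$ terminals. Each of its copies is picked by at most $d$ other terminals in expectation. By Markov's inequality, a terminal is irregular with probability at most $rd/\ell\le\eta$.

A *label vertex* is a pair $(c,a)$, where $c$ is a copy and $a$ is a letter of the alphabet. We also introduce a *root* $\rho$. The hypergraph $\mathcal H$ has two kinds of hyperedges.

- *Padded hyperedges.* For each edge $\{t,t'\}$ of $G'$, and for each pair $\{t,\rho\}$ with $t$ a terminal, take these two vertices together with $r$ new *private* vertices that lie in no other hyperedge.
- *Label hyperedges.* For each regular terminal $t$, with copies $c_1,\dots,c_r$, and each tuple $(a_1,\dots,a_r)$ satisfying its constraint, take $\{t,\rho,(c_1,a_1),\dots,(c_r,a_r)\}$.

Unused label vertices are omitted. The hypergraph is connected, $k$-uniform and of polynomial size.

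### 3.2. The gap

Call a set $L$ of pairs $(c,a)$ *thin* if it contains at most $\ell$ pairs for each copy $c$. It *supports* a terminal with copies $c_1,\dots,c_r$ if some tuple $(a_1,\dots,a_r)$ satisfying the terminal's constraint has $(c_i,a_i)\in L$ for all $i$. Let $Y_L$ be the number of terminals supported by $L$.

**Lemma 7.** *If $val(\Psi)\le R^{-\sigma}$, then with probability at least $3/4$ every thin set $L$ satisfies $|L|\ge\sigma Y_L-\eta N$.*

**Proof.** Fix a thin set $L$, and let $p$ be the probability that it supports a given terminal. Define a random assignment as follows. For each variable, choose a uniform copy $c$, and then a uniform letter $a$ with $(c,a)\in L$, or any letter if there is none. In expectation this satisfies at least a fraction $p\ell^{-r}$ of the constraints. Hence $p\le\ell^rR^{-\sigma}$.

The terminals are independent, so
$$\mathbb E\,R^{\sigma Y_L}=(1-p+pR^\sigma)^N\le(1+\ell^r)^N .$$
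Moreover, $\sum_LR^{-|L|}\le(1+1/R)^{rmnR}\le e^{N}$. By Markov's inequality, with probability at least $3/4$,
$$\sum_{L\text{ thin}}R^{\sigma Y_L-|L|}\le4\bigl(e(1+\ell^r)\bigr)^N\le R^{\eta N}.$$
Each term of the sum is then at most $R^{\eta N}$. □

**Proof of Theorem 6.** Suppose first that the formula is satisfiable. Fix an assignment satisfying a fraction at least $1-\eta$ of $\Psi$. Call a terminal *good* if it is regular and its constraint is satisfied. With probability at least $3/4$, at most $8\eta N$ terminals are not good.

Let $C$ be a minimum vertex cover of $G'$. For each good $t\in C$, take the label hyperedge given by the assignment. For each other $t\in C$, take the padded hyperedge of $\{t,\rho\}$. The union of these hyperedges is a solution, and it uses at most one label vertex per copy. Therefore
$$opt(\mathcal H)\le1+(\tfrac12+\eta)N+\eta N+8r\eta N\le\bigl(\tfrac12+(8r+3)\eta\bigr)N. \tag{1}$$

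Suppose now that the formula is unsatisfiable and that the conclusion of Lemma 7 holds. Let $S$ be any solution, and let $C$ be its set of terminals. If $S$ contains a private vertex, it contains the whole padded hyperedge of that vertex. Thus $C$ is a vertex cover of $G'$, and $|C|\ge(1-\eta)N$.

Let $C_1$ be the set of terminals having a label hyperedge inside $S$. Choose one such hyperedge for each $t\in C_1$, and let $L$ be the set of their label vertices. The terminals in $C_1$ are regular, so $L$ is thin. Hence $|L|\ge\sigma|C_1|-\eta N$.

Call the terminals and the root *principal*. Every hyperedge contains exactly two principal vertices, so the hyperedges of $\mathcal H[S]$ define a graph $\Gamma$ on the principal vertices of $S$. Two distinct hyperedges that share a non-principal vertex both contain $\rho$. Thus $\Gamma$ is connected and has at least $|C|-1$ edges. At most $|C_1|$ of these edges come from label hyperedges, so $S$ contains at least $|C|-|C_1|-1$ padded hyperedges. Using $\sigma\le r\le\eta N$ and $1+\sigma\ge(1-\eta)r$, we get
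$$|S|\ge|C|+r(|C|-|C_1|-1)+|L|\ge(1+\sigma)|C|-2\eta N\ge\bigl((1-\eta)^2r-2\eta\bigr)N. \tag{2}$$

As $\eta\to0$, the ratio of (2) to (1) tends to $2r=2k-4$. For small $\eta$, a $(2k-4-\varepsilon)$-approximation would therefore decide 3SAT with probability at least $3/4$. □

The older vertex cover gap of [5] has $1/\sqrt2$ in place of $1/2$. With it, the same proof gives the lower bound $\sqrt2(k-2)-\varepsilon$, which already exceeds $k$ for $k\ge7$ and small $\varepsilon$.

## 4. Approximation results

**Theorem 8.** MinSCVC *admits a deterministic polynomial $(2k-4+O(\log k/k))$-approximation in $k$-uniform hypergraphs. The implied constant is absolute, and $k$ may be part of the input.*

By Corollary 2, we may assume $k\ge200$. We first solve a linear program. We then build a vertex cover out of connected pieces, setting aside a price for attaching each piece. Finally, we attach almost all pieces to a small set of seed vertices within these prices.

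### 4.1. A linear program

A *link* is a triple $\lambda=(t,g,A)$, where $g\in\mathcal E$, $t\in g$, $A\subseteq g\setminus\{t\}$ and $|A|=k-4$. We call $t$ its *tip*. There are $O(k^4|\mathcal E|)$ links.

The program has nonnegative variables $x_v$ and $h_v$ for $v\in V$, and $y_{f,\lambda}$ for each hyperedge $f$ and each link $\lambda$ with tip in $f$. It minimizes $x(V)$ subject to
$$\sum_\lambda y_{f,\lambda}=1\qquad(f\in\mathcal E),\tag{3}$$
$$\sum_{\lambda=(t,g,A):\ t=v}y_{f,\lambda}\le x_v\qquad(f\in\mathcal E,\ v\in f),\tag{4}$$
$$\sum_{\lambda=(t,g,A):\ v\in A}y_{f,\lambda}\le h_v\qquad(f\in\mathcal E,\ v\in V),\tag{5}$$
$$h(V)\le 16\,x(V)/k.\tag{6}$$

**Lemma 9.** *If case* (ii) *of Lemma 3 holds, then the program is feasible and its value is at most $opt(\mathcal H)$.*

**Proof.** Let $x$ and $h$ be the indicator vectors of $O$ and $X$. For each $f$, choose a vertex $t\in f\cap O$, a hyperedge $g$ with $t\in g\subseteq O$, and a set $A\subseteq(g\cap X)\setminus\{t\}$ of size $k-4$. Give this link $y_f$-weight $1$. □

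From now on, $(x,h,y)$ is a fixed feasible point. By (3) and (4), $x(f)\ge1$ for every hyperedge $f$.

### 4.2. Building the cover

The algorithm maintains a set $S$. A hyperedge is *live* if it is disjoint from $S$, and a vertex is *live* if it lies in a live hyperedge. Let $\Phi$ be the total $x$-value of the live vertices.

Vertices are added to $S$ in *pieces* $P$, each with $\mathcal H[P]$ connected. Each piece comes with a *price* and a *request* $(f,T)$, where $T\subseteq f\in\mathcal E$. A request asks that the piece be attached later through a vertex of $T$.

---

`Cover`

1. Set $S=\emptyset$.
2. While one of the following exists, add the piece $P$ to $S$, with request $(f,f)$ and price $|P|+k-2$:
   - 2.1. a live $f$ with $x(f)>1.01$, for which $P=f$;
   - 2.2. intersecting live $e,f$ with $x(e\cap f)<0.49$, for which $P=e\cup f$.
3. While one of the following rules applies, apply it.
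   - 3.1. A set $P$ is the union of a connected family of at most three live hyperedges, and adding $P$ to $S$ lowers $\Phi$ by at least $(|P|+k-3)/(2k-4)$. Add $P$, with price $|P|+k-3$ and request $(f,f)$ for one $f$ of the family.
   - 3.2. A live $f$ has distinct vertices $u,v$ with $x_u,x_v\ge0.16$, such that every live hyperedge meeting $f$ contains $u$ or $v$. Add the two pieces $\{u\}$ and $\{v\}$, each with price $k-2$, and with requests $(f,\{u\})$ and $(f,\{v\})$.
4. In each connected component of the family of live hyperedges, choose one $f$. Issue the request $(f,T(f))$ with price $k-1$, where $T(f)=\{v\in f:x_v\ge1/(2k-4)\}$. Its piece, a single vertex of $T(f)$, will be chosen later.

---

Each iteration covers a live hyperedge, so the running time is polynomial. The live family only shrinks. Hence, at all times after step 2, any two intersecting live hyperedges $e,f$ satisfy
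$$1\le x(f)\le1.01\qquad\text{and}\qquad x(e\cap f)\ge0.49.\tag{7}$$

The next lemma is the core of the analysis.

**Lemma 10.** *After step 3, any two intersecting live hyperedges $e,f$ satisfy $x(f\setminus e)<1/(2k-4)$.*

**Proof.** Suppose that $x(f\setminus e)\ge1/(2k-4)$. We show that a rule of step 3 still applies.

If every live hyperedge meeting $f$ also meets $e$, then after adding $e$ no vertex of $e\cup f$ is live. So $\Phi$ drops by at least $1+1/(2k-4)=(2k-3)/(2k-4)$, and rule 3.1 applies with $P=e$.

We may therefore assume that $f$ meets two disjoint live hyperedges $e_1,e_2$. Put $B_i=f\cap e_i$, with indices chosen so that $|B_1|\le|B_2|$. If $|B_1|+|B_2|\ge5$, then $P=e_1\cup f\cup e_2$ satisfies $|P|+k-3\le4k-8$ and $x(P)\ge2$, so rule 3.1 applies. We may thus assume $|B_1|+|B_2|\le4$.

Let $u\in B_1$ and $v\in B_2$ have the largest $x$-values in their sets. By (7), $x_u\ge0.245$ and $x_v\ge0.16$. Either rule 3.2 applies, or some live $e_3$ meets $f$ and avoids both $u$ and $v$. In the latter case,
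$$0.49\le x(f\cap e_3)\le1.01-x_u-x_v .$$
This excludes $|B_1|=1$, which would give $x_u+x_v\ge0.65$.

Hence $B_1=\{u,u'\}$ and $B_2=\{v,v'\}$. By (7), $x(B_i)\le0.52$, so $x_{u'},x_{v'}\le0.26$. Also, $x(f\setminus(B_1\cup B_2))\le0.03$. Since $x(f\cap e_3)\ge0.49$, the hyperedge $e_3$ contains both $u'$ and $v'$, and $x_{u'}\ge0.2$. In particular, $e_3$ meets both $e_1$ and $e_2$.

Take $P=e_2\cup f$. Then
$$x(e_3\setminus P)\le1.01-x(e_3\cap e_2)-x_{u'}\le0.32 .$$
By (7), every live hyperedge meeting $e_3$ must therefore meet $P$. After adding $P$, no vertex of $P\cup e_3$ is live. The sets $e_2$, $e_3\cap e_1$ and $\{u\}$ are pairwise disjoint, so $\Phi$ drops by at least $1+0.49+0.245>1.7$. Finally, $|P|+k-3=3k-5\le1.7(2k-4)$, and rule 3.1 applies. □

**Lemma 11.** *The output of* `Cover` *has the following properties.*

(i) *For any choice of the pieces of step 4, the union of all pieces is a vertex cover.*

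(ii) *The prices sum to at most $(2k-4)\,x(V)$, and there are at most $2x(V)$ requests.*

(iii) *For each request $(f,T)$, the links with tip in $T$ have total $y_f$-weight at least $1/7$.*

**Proof.** For (i), Lemma 10 gives $T(e)=T(f)$ whenever $e$ and $f$ intersect and are live in step 4. So $T(f)$ is contained in every hyperedge of the component of $f$. It is nonempty, since
$$x(T(f))\ge1-k/(2k-4)\ge0.49 .$$

For (ii), each iteration of steps 2 and 3 lowers $\Phi$ by at least $1$ and issues at most two requests. We check that its total price is at most $2k-4$ times the drop in $\Phi$.

- In 2.1, the price is $2k-2\le1.01(2k-4)$.
- In 2.2, the price is at most $3k-3\le1.51(2k-4)$, and $x(P)>1.51$.
- In 3.1, this is the condition of the rule.
- In 3.2, the two prices sum to $2k-4$, and no vertex of $f$ remains live.

In step 4, the components are vertex-disjoint. Each contributes at least $1$ to $\Phi$ and has price $k-1\le 2k-4$. Since $\Phi=x(V)$ initially, (ii) follows.

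For (iii), by (3) and (4) the weight is at least $1-x(f\setminus T)$. This equals $1$ if $T=f$. In the other cases $x(f)\le1.01$ and $x(T)\ge0.16$, so the weight is at least $0.15>1/7$. □

### 4.3. Connecting the pieces

Let $q=(f,T)$ be a request, and let $\lambda=(t,g,A)$ be a link with $t\in T$. We define a set $A_q(\lambda)\subseteq A$ according to three cases.

- **(a)** If $q$ was issued in step 2 or step 4, let $A_q(\lambda)=A$.
- **(b)** Suppose $q$ was issued in an iteration of step 3, and $g$ was not live just before that iteration. Fix a vertex $s\in g$ that was already in $S$ at that time, and let $A_q(\lambda)=A\setminus\{s\}$. Here $s\ne t$, because $t$ was live.
- **(c)** Suppose $q$ was issued in an iteration of step 3, and $g$ was live just before that iteration. Let $A_q(\lambda)=\{v\in A:x_v<0.49\}$.

In case (c) at most two vertices are removed, since $x(g)\le1.01$. So $|A_q(\lambda)|\ge k-6$ in all cases.

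Let $N_q$ be the union of the sets $A_q(\lambda)$ over all links with tip in $T$. By (5) and Lemma 11(iii),
$$h(N_q)\ge\sum_{\lambda\text{ with tip in }T}y_{f,\lambda}\,|A_q(\lambda)|\ge(k-6)/7.\tag{8}$$

A set $Z\subseteq V$ of *seeds* is said to *serve* $q$ if it meets $N_q$. Let $b(Z)$ be the number of unserved requests. We choose $Z$ by the usual sampling argument for covering problems [1].

**Lemma 12.** *One can compute in polynomial time a set $Z$ with $|Z|+b(Z)=O(\log k/k^2)\,x(V)$.*

**Proof.** Let $p=14\lceil\ln k\rceil/(k-6)$. Put each vertex $v$ in $Z$ independently with probability $\min\{1,ph_v\}$. By (8), a request is unserved with probability at most $e^{-ph(N_q)}\le k^{-2}$. By (6) and Lemma 11(ii),
$$\mathbb E\bigl[|Z|+b(Z)\bigr]\le(16p/k+2/k^2)\,x(V).$$
Conditional expectations of $|Z|+b(Z)$ are sums of explicit products. The method of conditional expectations therefore finds a set $Z$ meeting this bound. □

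**Lemma 13.** *Given $Z$, one can compute in polynomial time a solution of size at most $(2k-4)\,x(V)+2k(|Z|+b(Z))$.*

**Proof.** Start with $S'=S\cup Z$. For each unserved request $(f,T)$ of step 4, add any vertex of $T$ as its piece.

Now process the served requests in the order in which they were issued. For such a request $q=(f,T)$, choose a link $\lambda=(t,g,A)$ with $t\in T$ and a seed $z\in Z\cap A_q(\lambda)$. If $q$ comes from step 4, its piece is $\{t\}$. With one exception described below, add $g$ to $S'$. This connects the piece to $z$. We count the vertices added.

In case (a), the seed $z$ is already present. If $q$ comes from step 2, so is $t$. Thus we add at most $k-2$ vertices for a request of step 2, and at most $k-1$ for a request of step 4.

In case (b), the three distinct vertices $t,s,z$ are already present, so we add at most $k-3$ vertices.

In case (c), suppose first that $q$ is the first request of this case to use the seed $z$. Then we add at most $k-2$ vertices.

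Otherwise, let $g_0$ be the hyperedge added for that first request. If $t\in g_0$, the piece is already connected to $z$, and we add nothing; this is the exception. So suppose $t\notin g_0$. Both $g_0$ and $g$ were live just before the first request was issued, and both contain $z$. By (7),
$$x(g\cap g_0)\ge0.49>x_z .$$
Hence $g\cap g_0$ contains a vertex $s\ne z$, and $s\ne t$. The three vertices $t,s,z$ are already present, so we add at most $k-3$ vertices.

Each price therefore pays for its piece and the vertices added for it, except for at most one vertex per seed. Counting the seeds themselves, Lemma 11(ii) gives
$$|S'|\le(2k-4)\,x(V)+2|Z| .$$

Every component of $\mathcal H[S']$ contains a seed or the piece of an unserved request, so $c(S')\le|Z|+b(Z)$. By Lemma 11(i), $S'$ is a vertex cover. Lemma 1 applied to $S'$ thus has $M=\emptyset$, and adds at most $(2k-3)(|Z|+b(Z))$ vertices. □

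**Proof of Theorem 8.** Compute the solution $S_1$ of Lemma 3. If the linear program is feasible, also compute a solution $S_2$ from an optimal point, using `Cover` and Lemmas 12 and 13. Output the smaller solution.

In case (i) of Lemma 3, $|S_1|\le(2k-4)\,opt(\mathcal H)$. In case (ii), Lemma 9 gives $x(V)\le opt(\mathcal H)$, and so
$$|S_2|\le\bigl(2k-4+O(\log k/k)\bigr)\,opt(\mathcal H).\qquad\square$$

## 5. Conclusion and open questions

For fixed $k\ge4$, and unless NP ⊆ BPP, the approximation threshold of MinSCVC in $k$-uniform hypergraphs lies between $2k-4$ and $\min\{2k-2,\ 2k-4+O(\log k/k)\}$. Strong connectivity thus asymptotically doubles the ratio $k$ that suffices for weak connectivity.

We have not optimized the constants, and our bound in Theorem 8 improves on Corollary 2 only when $k$ is around two thousand or more. Several questions remain.

- What is the threshold for small $k$? For $k=3$, is a ratio below $4$ achievable?
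- Is the additive $o(1)$ term necessary?
- Lemma 1 needs only that hyperedges have size at most $k$, whereas Theorem 8 uses uniformity. Does the theorem hold without it?
- Can the reduction of Section 3 be derandomized, so that P ≠ NP suffices?
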